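\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[numbers]{natbib}
\usepackage{booktabs}
\usepackage[colorlinks,linkcolor=magenta,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ee}{\mathbf{e}}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{The Price of Common Bets in\\ Off-policy Confidence Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The off-policy confidence sequence MOPE takes constant time per sample
because it places one bet for all candidate policy values, aimed at its own
current endpoint. We ask what this costs. We prove that the width of MOPE
shrinks like $t^{-1/3}$, polynomially more slowly than the usual
$t^{-1/2}$. We then determine what arbitrary data-dependent common bets can
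achieve. A decreasing width $\gamma_t$ is attainable if and only if
$\sum_t(t\gamma_t)^{-2}<\infty$, which rules out even $\sqrt{\ln t/t}$. On a
finite range of sample sizes we find the exact minimax loss at high
confidence, for any number of betting accounts, and a constant-time strategy
that attains it.
\end{abstract}

\section{Introduction}

A confidence sequence (CS) lets us monitor the value of a policy $\pi$ while
another policy $h$ collects the data, and stop whenever we like. One way to
build a CS is to bet against every candidate value $v$ and discard the
candidates against which we become rich. Running a separate bettor for each
$v$ is expensive. \citet{kmr} avoid this with two ideas. They use a
\emph{common bet}, the same for all $v$, and they tune it to the \emph{current
endpoint} of the CS. In their experiments the resulting algorithm, MOPE, is
over 300 times faster than separate betting on a grid. They prove that it is
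valid and leave its width open.

The second idea creates a feedback loop: the endpoint sets the bet, and the
bet moves the endpoint. We ask where this loop leads, and whether any loss
comes from aiming at the endpoint or from sharing the bet.

Our setting is that of \cite{kmr}. We observe iid pairs
$(w_i,r_i)\in[0,w_{\max}]\times[0,1]$, where $r_i$ is the reward and $w_i$ is
the ratio of the probabilities that $\pi$ and $h$ give to the logged action.
Thus $\E[w]=1$, and the target is $\mu=V(\pi)=\E[wr]$. We assume throughout
that the covariance matrix $\Sigma$ of $(w,wr)$ is nonsingular, which forces
$0<\mu<1$. With $\ee=(0,1)^\top$, the relevant variance is
\[
\sigma^2=\frac{1}{\ee^\top\Sigma^{-1}\ee}
=\Var(wr)-\frac{\Cov(w,wr)^2}{\Var(w)}.
\]
Our contributions are the following.
\begin{itemize}
\item The width of MOPE is asymptotic to a positive random multiple of
$t^{-1/3}$. Scaling down the bets by a constant improves the exponent but
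never brings it to $1/2$ (Theorem~\ref{thm:mope}).
\item Sharing the bet has a smaller cost, which cannot be avoided. A
summability test decides exactly which widths common bets can attain
(Theorem~\ref{thm:test}).
\item On sample sizes between $n$ and $Rn$, the best strategy with $m$
accounts is wider than a bet tuned to a single sample size by an explicit
factor $\sqrt{\Gamma(R^{1/m})}$, in the high-confidence limit
(Theorem~\ref{thm:minimax}). For one account and $R=10^6$ this factor is
only $1.41$.
\end{itemize}
Earlier work computes the widths of particular schedules of common bets
\cite{wsr,chugg}. Our lower bounds hold for all predictable common bets, even
those chosen with knowledge of the distribution, and are matched by
strategies without that knowledge.

\section{Background: Common Bets and MOPE}

Let $b_i(v)=(w_i-1,\;w_ir_i-v)^\top$. Predictable bets
$\lambda_i=(\lambda_{1,i},\lambda_{2,i})^\top$ against $v$ produce the wealth
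\begin{equation}
K_t(v)=\prod_{i=1}^t\bigl(1+\lambda_i^\top b_i(v)\bigr).
\label{eq:wealth}
\end{equation}

\begin{definition}
An \emph{account} is a process \eqref{eq:wealth} whose bets do not depend on
$v$ and whose factors are nonnegative for all $v\in[0,1]$. A \emph{common
strategy} with $m$ accounts is a fixed convex combination $K_t$ of accounts
$K^1_t,\dots,K^m_t$. Its \emph{gap} at threshold $e^\ell$, $\ell>0$, is
\[
G_t=\inf\Bigl\{x\in[0,\mu]:\ \max_{s\le t}K_s(\mu-x)\ge e^\ell\Bigr\},
\qquad \inf\emptyset=\mu .
\]
\end{definition}

The process $K_t(\mu)$ is a nonnegative martingale, so Ville's inequality
\cite{ville} gives $\Pr(\sup_tK_t(\mu)\ge e^\ell)\le e^{-\ell}$. The
candidates whose wealth has never reached $e^\ell$ therefore form a
$(1-e^{-\ell})$-CS. This set contains $(\mu-G_t,\mu]$, so its width is at
least $G_t$. If all $\lambda_{2,i}\ge0$, it contains nothing below $\mu-G_t$.
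We discuss only lower endpoints. Upper endpoints follow by replacing $r$ with
$1-r$, which preserves $\sigma$ and the nonsingularity of $\Sigma$.

MOPE \cite[Algorithm~2]{kmr} uses one account for each endpoint, with
$\ell=\ln(2/\alpha)$. Its bets lie in the triangle
\[
\mathcal C=\Bigl\{\lambda:\ \lambda_2\ge0,\ \ \lambda_1+\lambda_2\le\tfrac12,\ \
\lambda_1(1-w_{\max})+\lambda_2\le\tfrac12\Bigr\},
\]
on which $\lambda^\top b_i(v)\ge-1/2$. Put $p=4\ln2-2$. By
\cite[Lemma~1]{kmr}, $\ln(1+z)\ge z-pz^2$ for $z\ge-1/2$. Hence
$\ln K_t(\mu-x)$ is bounded below by the quadratic
\[
F_t(x)=\sum_{i\le t}\bigl(z_i(x)-p\,z_i(x)^2\bigr),\qquad
z_i(x)=\lambda_i^\top b_i(\mu-x).
\]
Write the reported lower endpoint as $v_t=\mu-g_t$. The algorithm starts from
$v_0=0$ and a zero bet. At time $t$ it sets $g_t$ to the smaller of $g_{t-1}$
and the least root of $F_t(x)=\ell$. If there is no real root, or $F_t$ is
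constant, then $g_t=g_{t-1}$. (In terms of $v$, this update does not involve
$\mu$.) The next bet is
\begin{equation}
\lambda_{t+1}\in\argmax_{\lambda\in\mathcal C}\ \sum_{i\le t}
\Bigl(\lambda^\top b_i(v_t)-\frac p\kappa\bigl(\lambda^\top b_i(v_t)\bigr)^2\Bigr)
\label{eq:bet}
\end{equation}
with $\kappa=1$. We allow any $\kappa\in(0,2)$ and call the algorithm
MOPE($\kappa$). Up to the constraints, it stakes $\kappa$ times the bet that
MOPE would place against the same endpoint.

\section{Betting Against the Endpoint}

\begin{theorem}
\label{thm:mope}
Run MOPE($\kappa$) and let $\beta=(2-\kappa)/(4-\kappa)$.
\begin{enumerate}
\item[(a)] The event $\mathcal E=\{g_t>0\text{ for all }t\}$ has probability
at least $1-\alpha/2$. Almost surely on $\mathcal E$, the sequence
$t^\beta g_t$ converges to a limit in $(0,\infty)$.
\item[(b)] For every $\delta>0$ there are $c,C,\alpha_0>0$, depending only on
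$\delta$, $\kappa$, $w_{\max}$ and the distribution, such that for each
$\alpha\le\alpha_0$, with probability at least $1-\delta$,
\[
c\,(\ell/t)^\beta\le g_t\le C\,(\ell/t)^\beta\qquad\text{for all }t\ge\ell .
\]
\end{enumerate}
In particular, for MOPE itself $\beta=1/3$.
\end{theorem}

Proofs are deferred to the appendix. Part (b) shows that the slow rate is not
confined to the distant future. Up to constants, it describes the CS from the
time it begins to shrink.

The following heuristic explains the exponent. Put
\begin{equation}
S_t=\sum_{i\le t}\lambda_{2,i},\qquad
P_t=\ell+p\sum_{i\le t}\lambda_i^\top\Sigma\lambda_i .
\label{eq:SP}
\end{equation}
Then $F_t(x)-\ell\approx xS_t-P_t$, so $g_t\approx P_t/S_t$. We can think of
$P_t$ as a debt. A bet that suits the endpoint is too large for candidates
much closer to $\mu$, and what it loses against them must be won back later
with smaller bets. Each step of \eqref{eq:bet} raises $\ln P_t$ by about
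$\kappa/2$ times the increase in $\ln S_t$. For $\kappa=1$ this gives
$P\propto S^{1/2}$ and $dS/dt\propto g\propto S^{-1/2}$. Hence
$S\propto t^{2/3}$ and $g\propto t^{-1/3}$.

The loss relative to $t^{-1/2}$ grows tenfold only over six decades of data,
so it is easy to miss in experiments. The theorem also suggests why
maximizing the exact log wealth did not improve MOPE in the ablation of
\cite{kmr}. For small bets that variant behaves like $\kappa=2p$, for which
$\beta\approx0.185$. We do not prove a rate for the variant itself.

\section{Limits of Common Bets}

We now drop the rule \eqref{eq:bet} and allow every common strategy.

\subsection{A summability test}

\begin{theorem}
\label{thm:test}
Fix $\ell>0$.
\begin{enumerate}
\item[(a)] Every common strategy with finitely many accounts satisfies, with
probability at least $1-e^{-\ell}$,
\[
\sum_{t=1}^\infty\frac1{t^2G_t^2}<\infty .
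\]
\item[(b)] Let $\gamma_t>0$ be nonincreasing with
$\sum_t(t\gamma_t)^{-2}<\infty$. There is a deterministic sequence of bets in
$\mathcal C$, depending only on $(\gamma_t)$, for which $G_t=o(\gamma_t)$
almost surely.
\end{enumerate}
\end{theorem}

If the series for $\gamma_t$ diverges, then $G_t=O(\gamma_t)$ has probability
at most $e^{-\ell}$, the nominal error of the CS. This applies to the
iterated logarithm rate $\sqrt{\ln\ln t/t}$, to $\sqrt{\ln t/t}$, and to
$\sqrt{\ln t\,\ln\ln t/t}$. On the other hand,
$\sqrt{\ln t\,(\ln\ln t)^{1+\epsilon}/t}$ is attainable for every
$\epsilon>0$. Thus sharing the bet costs a logarithmic factor, and the
polynomial loss of MOPE comes from how the bet is chosen.

\subsection{The best schedule}

A constant bet tuned to one sample size $t$ has a gap of about
$\sigma\sqrt{2\ell/t}$ at that time. Suppose that we may stop anywhere between
an integer $n$ and $Rn$, where $R>1$. We measure a strategy by
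\[
W=\max_{n\le t\le\lceil Rn\rceil}\ \frac{t\,G_t^2}{2\sigma^2\ell}.
\]
The function $\mathcal R(\kappa)=64\kappa^4e^{4/\kappa-8}$ decreases from
$\infty$ to $4$ on $(0,1/2]$. For $R\ge4$ let $\kappa_0=\mathcal R^{-1}(R)$,
and define $\Gamma$ by
\[
\frac1{\Gamma(R)}=
\begin{cases}
1-\frac14\bigl(1-R^{-1/2}\bigr)^2, & R\le4,\\[2pt]
1-(1-\kappa_0)^4, & R\ge4 .
\end{cases}
\]
Both formulas give $\Gamma(4)=16/15$. As $R\to\infty$ we have
$\kappa_0\sim4/\ln R$ and $\Gamma(R)\sim(\ln R)/16$.

We also define a schedule $\phi_R$. For $R\le4$ it equals $(1+R^{-1/2})/2$ on
$(0,1]$ and $R^{-1/2}$ afterwards. For $R\ge4$,
\[
\phi_R(s)=
\begin{cases}
2\kappa_0-\kappa_0^2, & s\le1,\\
\mathcal R^{-1}(R/s)/\sqrt s, & 1<s\le R/4,\\
R^{-1/2}, & s>R/4 .
\end{cases}
\]
Given $m$ accounts, put $R'=R^{1/m}$ and $n_j=n(R')^{j-1}$. The
\emph{scheduled strategy} weights the accounts equally, and account $j$ bets
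\begin{equation}
\lambda^j_i=\sqrt{\frac{2\ell\,\Gamma(R')}{n_j}}\ \phi_{R'}(i/n_j)\
\hat\sigma_{i-1}\hat\Sigma_{i-1}^{-1}\ee .
\label{eq:schedule}
\end{equation}
Here $\hat\Sigma_i$ is the sample covariance of the first $i$ values of
$(w,wr)$, and $\hat\sigma_i^{-2}=\ee^\top\hat\Sigma_i^{-1}\ee$. The bet is
replaced by $0$ if $i\le\sqrt n$, or if \eqref{eq:schedule} is undefined or
outside $\mathcal C$.

\begin{theorem}
\label{thm:minimax}
Let $R>1$ and $m\ge1$.
\begin{enumerate}
\item[(a)] There is a $C_1$, depending only on the distribution, such that
for $\theta\in(0,1/2)$ and $n\ge C_1\ell\,\Gamma(R^{1/m})/\theta^2$, every
common strategy with $m$ accounts satisfies
\[
\Pr\Bigl(W\ge(1-2\theta)^2\,\tfrac n{n+1}\,\Gamma(R^{1/m})\Bigr)
\ge1-me^{-\theta^2\ell}.
\]
\item[(b)] For the scheduled strategy, $W\to\Gamma(R^{1/m})$ in probability as
$\ell\to\infty$ and $n/\ell\to\infty$, with $R$ and $m$ fixed. The same limit
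is attained by endpoints computed in $O(m)$ time per sample and $O(m)$ memory.
\end{enumerate}
\end{theorem}

So $\Gamma(R^{1/m})$ is the exact price of using $m$ common bets. In this
regime, staying within a constant factor of the tuned gap requires a number
of accounts proportional to $\ln R$, however the accounts adapt to the data.

The schedule has a simple reading. The growth-optimal (Kelly) bet against a
candidate at small distance $x$ is about $x\Sigma^{-1}\ee$. Take $m=1$ and
$N=Rn$. For $n<t\le N/4$, the bet \eqref{eq:schedule} is the fraction
$\mathcal R^{-1}(N/t)$ of the Kelly bet against the planned endpoint, which
lies at distance $\sigma\sqrt{2\ell\,\Gamma(R)/t}$. This fraction is about
$4/\ln(N/t)$ far from the horizon and rises to exactly $1/2$ at $t=N/4$. From
then on the bet is frozen, and it becomes the full Kelly bet only at $t=N$.
MOPE stakes its full bet at every step.

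\begin{table}[h]
\centering
\caption{Limiting worst-case ratio of the gap to $\sigma\sqrt{2\ell/t}$ with
one account. The entries are values of the formulas, not simulations.}
\medskip
\begin{tabular}{lcccc}
\toprule
$R$ & $4$ & $10^2$ & $10^4$ & $10^6$\\
\midrule
Best constant bet, $(R^{1/4}+R^{-1/4})/2$ & 1.06 & 1.74 & 5.05 & 15.8\\
Best common bets, $\sqrt{\Gamma(R)}$ & 1.03 & 1.14 & 1.29 & 1.41\\
\bottomrule
\end{tabular}
\end{table}

\section{Extensions}

\subsection{Bounded means}
The proofs of Theorems~\ref{thm:test} and~\ref{thm:minimax} do not need the
bet on $w-1$. Delete that coordinate, and take $w\equiv1$,
$\mathcal C=[0,1/2]$ and $\sigma^2=\Var(r)>0$. Both theorems then hold, with
the same proofs, for estimating the mean of a $[0,1]$-valued variable by
accounts $\prod_i(1+\lambda_i(r_i-v))$.

\subsection{Gated deployment}
Suppose that $\pi$ is deployed once $v_t$ reaches a known baseline $\mu-x$.
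On the event in Theorem~\ref{thm:mope}(b), MOPE needs $\Theta(\ell/x^3)$
samples to do so, simultaneously for all small margins $x$. In the regime of
Theorem~\ref{thm:minimax}(b), one scheduled account needs at most
$(1+o(1))\,2\sigma^2\ell\,\Gamma(R)/x^2$ samples, for all $x$ for which
$2\sigma^2\ell\,\Gamma(R)/x^2\in[n,Rn]$.

\section{Related Work}

Betting CSs for bounded means are developed by \citet{wsr}. They introduce
hedging and predictable plug-in bets, and tabulate the widths of several
deterministic schedules. Their ConBo strategy also aims at the boundary of
the CS. \citet{ope} extend the off-policy construction of \cite{kmr} to
adaptive logging and unbounded weights. We know of no earlier rate for
betting against the endpoint.

The closest results to Theorem~\ref{thm:test} are the widths tabulated in
\cite{wsr} and the work of \citet{chugg}, who show that the closed-form
plug-in CS with its standard schedule has width of order
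$\sqrt{\ln t/t}\,\ln\ln t$. \citet{li} note a floor of order $\ell/t$ for that
CS under any capped bets. \citet{wang} study when wealth at the true mean
tends to zero. That loss of wealth also drives our lower bounds, and Step~1
of the proof of Theorem~\ref{thm:mope} is a quantitative relative of their
observation that plug-in bets of order $t^{-1/2}$ lead to bankruptcy.

Our lower bounds concern finitely many common bets and do not apply to all
CSs. Stitching and mixtures use infinitely many bets and reach the iterated
logarithm rate \cite{howard,oj}. For lower bounds on arbitrary procedures, and
the optimality of mixtures, see \citet{shekhar} and \citet{orabona}. Giving
each account a geometric range of sample sizes is the idea behind stitching
\cite{howard}, and is also used by \citet{mtr}. What
Theorem~\ref{thm:minimax} adds is the optimal schedule within an account and
the matching lower bound. Departures from Kelly betting for a single
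candidate and a fixed deadline are studied in \cite{star,taga}.

\section{Conclusions}

Aiming a common bet at the endpoint reduces the rate of a CS to $t^{-1/3}$.
With a better schedule, common bets lose a logarithmic factor over an
unbounded horizon and a small explicit factor over a bounded one, while still
taking constant time per sample. Our results assume iid data with nonsingular
covariance. We have not identified the law of the limit in
Theorem~\ref{thm:mope}(a), or the best schedule at a fixed confidence level.

\appendix

\section{Proofs}

For an account, write $\xi_i=b_i(\mu)$, $Y_i=\lambda_i^\top\xi_i$ and
$q_i=(\lambda_i^\top\Sigma\lambda_i)^{1/2}$. Given the past, $Y_i$ has mean
$0$ and variance $q_i^2$, and
$\lambda_i^\top b_i(\mu-x)=Y_i+x\lambda_{2,i}$. Let $B$ be an almost sure bound
on $\|\Sigma^{-1/2}\xi_i\|$. By Cauchy--Schwarz,
\begin{equation}
|Y_i|\le Bq_i,\qquad|\lambda_{2,i}|\le q_i/\sigma .
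\label{eq:cs}
\end{equation}

\subsection{Main Lemmas}

The first lemma says that any bet which separates nearby candidates from
$\mu$ also loses wealth at $\mu$.

\begin{lemma}
\label{lem:main}
For an account, put $u_i=q_i/(1+Bq_i)$ and $U_t=\sum_{i\le t}u_i^2$. Let
$C_0=\max\{6B/\sigma,\ 9B^2/(1-\mu),\ 1/\mu\}$.
\begin{enumerate}
\item[(i)] For $\theta\in(0,1)$, the process
$K_t(\mu)^\theta\exp(\theta(1-\theta)U_t/2)$ is a supermartingale.
\item[(ii)] For $x\in[0,\mu]$,
$K_t(\mu-x)\le K_t(\mu)\exp\bigl(x\sum_{i\le t}(u_i/\sigma+C_0u_i^2)\bigr)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Since $-1\le Y_i\le Bq_i$, Taylor's theorem gives
\[
(1+Y_i)^\theta\le1+\theta Y_i-\frac{\theta(1-\theta)}2\,\frac{Y_i^2}{(1+Bq_i)^2}.
\]
The conditional mean of the right side is at most
$\exp(-\theta(1-\theta)u_i^2/2)$.

(ii) If $\lambda_{2,i}\le0$, the $i$-th factor at $\mu-x$ is at most the one at
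$\mu$. Otherwise, nonnegativity at $v=1$ gives
$1+Y_i\ge(1-\mu)\lambda_{2,i}>0$. The ratio of the two factors is then at most
$e^{xs_i}$, where $s_i=\lambda_{2,i}/(1+Y_i)\le1/(1-\mu)$. If $Bq_i\le1/2$, then
$Bu_i\le1/3$ and
\[
\sigma s_i\le\frac{q_i}{1-Bq_i}=\frac{u_i}{1-2Bu_i}\le u_i+6Bu_i^2 .
\]
If $Bq_i>1/2$, then $Bu_i>1/3$ and $s_i\le9B^2u_i^2/(1-\mu)$.
\end{proof}

\begin{lemma}
\label{lem:mart}
Let $M$ be a square-integrable martingale with $M_0=0$ and predictable
variation $\langle M\rangle$. Then
$\Pr\bigl(\exists t:|M_t|>L(1+\langle M\rangle_t)^{2/3}\bigr)\le10/L^2$.
\end{lemma}

\begin{proof}
Stop $M$ just before $1+\langle M\rangle$ reaches $2^{j+1}$. By Doob's
inequality, a violation with $2^j\le1+\langle M\rangle_t<2^{j+1}$ has
probability at most $2^{j+1}/(L^22^{4j/3})$. Sum over $j\ge0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:mope}}

\paragraph{Coverage.}
If $\mathcal E$ fails, then $F_s(x)=\ell$ for some $s$ and some $x\le0$. For
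this $x$ we have $z_i(x)\le Y_i$. Also $Y_i\ge-1/2$, and
$z-pz^2\le\ln(1+\max(z,-1/2))$ for all real $z$. Hence $\ln K_s(\mu)\ge\ell$.
By Ville's inequality this has probability at most $\alpha/2$.

\paragraph{Noise bounds.}
Recall $S_t$ and $P_t$ from \eqref{eq:SP}. Bars denote sample means. Put
\[
\nu_t=t^{-1/2}(1+\ln t)^{1/4},\qquad
f(\lambda,x)=x\lambda_2-p\,\lambda^\top(\Sigma+x^2\ee\ee^\top)\lambda .
\]
Consider the following inequalities, for all $t\ge1$ and $x\in[0,1]$:
\begin{align}
\|\bar\xi_t\|+\Bigl\|\frac1t\sum_{i\le t}\xi_i\xi_i^\top-\Sigma\Bigr\|
&\le L\nu_t,\label{eq:n1}\\
\Bigl|F_t(x)-\sum_{i\le t}f(\lambda_i,x)\Bigr|&\le LP_t^{2/3},\label{eq:n2}\\
1+\sum_{1\le i<t}(\bar w_i-1)^2&\ge(1+\ln t)/L.\label{eq:n3}
\end{align}
We claim that they hold with probability tending to $1$ as $L\to\infty$,
uniformly in $\ell\ge\ln2$. For \eqref{eq:n1} this follows from the law of the
iterated logarithm. The difference in \eqref{eq:n2} equals
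\[
\sum_{i\le t}\bigl(Y_i-p(Y_i^2-q_i^2)\bigr)-2px\sum_{i\le t}\lambda_{2,i}Y_i .
\]
Both sums are martingales with predictable variation $O(P_t)$, because bets
and data are bounded, so Lemma~\ref{lem:mart} applies. For \eqref{eq:n3} we use
the almost sure central limit theorem \cite{lp}: if $Z_i$ is the standardized
sum of the first $i$ terms of an iid sequence with finite positive variance,
then almost surely $(\ln t)^{-1}\sum_{i\le t}i^{-1}\delta_{Z_i}$ converges
weakly to $N(0,1)$. It remains to note that
$(\bar w_i-1)^2\ge\Var(w)\,i^{-1}\mathbf 1\{|Z_i|>1\}$.

From now on, fix a path in $\mathcal E$ that satisfies
\eqref{eq:n1}--\eqref{eq:n3}. Constants may depend on $L$, $\kappa$,
$w_{\max}$ and the distribution, but not on $\ell$. Call $t$ an \emph{update
time} if $g_t<g_{t-1}$. When $S_t>0$ the quadratic $F_t$ is strictly concave,
and the update rule gives
\begin{equation}
F_t(x)\le\ell\ \text{ for all }x\le g_t,\qquad
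F_t(g_t)=\ell\ \text{ at update times.}
\label{eq:root}
\end{equation}
The bet $\lambda_{t+1}$ maximizes
$\lambda^\top\bar b_t-(p/\kappa)\lambda^\top\bar A_t\lambda$ over $\mathcal C$,
where $\bar b_t$ and $\bar A_t$ are the averages of $b_i(v_t)$ and
$b_i(v_t)b_i(v_t)^\top$. By \eqref{eq:n1},
\begin{equation}
\bar b_t=g_t\ee+O(\nu_t),\qquad
\bar A_t=\Sigma+g_t^2\ee\ee^\top+O(\nu_t).
\label{eq:moments}
\end{equation}

\paragraph{Step 1: $P_t\ge c(1+\ln t)$.}
If $\lambda_{i+1}$ lies on one of the two slanted sides of $\mathcal C$, its
norm is bounded below. Otherwise the objective has zero derivative in the
first coordinate, so $\bar w_i-1=(2p/\kappa)(\bar A_i\lambda_{i+1})_1$. In
both cases $|\bar w_i-1|\le Cq_{i+1}$. Now apply \eqref{eq:n3}.

\paragraph{Step 2: for each $\eta\in(0,\mu)$, $g_t\le\eta$ when $t\ge C_\eta\ell$.}
Let $\lambda^\circ(g)$ be the maximizer for $\bar b=g\ee$ and
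$\bar A=\Sigma+g^2\ee\ee^\top$. It is nonzero for $g>0$. Shrinking it towards
$0$ cannot increase the objective, so
$g\lambda^\circ_2\ge(2p/\kappa)\lambda^{\circ\top}\bar A\lambda^\circ$. Since
$\kappa<2$, this gives $f(\lambda^\circ(g),g)>0$. The maximizer is continuous
in $(\bar b,\bar A)$ when $\bar A$ is positive definite. By compactness and
\eqref{eq:moments}, there are $c,\eta'>0$ and $i_0$, depending on $\eta$, with
\[
f(\lambda_{i+1},x)\ge c\qquad\text{whenever }i\ge i_0\text{ and }
\eta\le x\le g_i\le x+\eta'.
\]
Suppose that $x\ge\eta$, $t>t_0\ge\max(i_0,\ell)$, $g_{t_0}\le x+\eta'$ and
$g_t>x$. The last display applies for $t_0\le i<t$, and in particular $S_t>0$.
Since $P_t=O(t)$, \eqref{eq:n2} and \eqref{eq:root} give
\[
\ell\ge F_t(x)\ge c(t-t_0)-Ct_0-Ct^{2/3}.
\]
Thus $t\le C't_0$. Apply this successively with $x=\max(\eta,\mu-j\eta')$ for
$j=1,\dots,\lceil1/\eta'\rceil$.

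\paragraph{Step 3: the recursion.}
Take a small $\eta$ and a large $n_0$. Let $n$ be the first update time with
$n\ge n_0$ and $g_n\le\eta$. It exists because $g_t$ is positive and tends to
$0$. Constants in this step do not depend on $\eta$ or $n_0$.

Put $\rho_t=P_t/S_t$. Since $p\sum_{i\le t}\lambda_{2,i}^2\le S_t$,
\eqref{eq:n2} and \eqref{eq:root} imply
\begin{equation}
g_t(1-g_t)\le\rho_t\bigl(1+LP_t^{-1/3}\bigr),\qquad
g_s\ge\rho_s\bigl(1-LP_s^{-1/3}\bigr)
\label{eq:sandwich}
\end{equation}
for all $t\ge n$ and all update times $s\ge n$. By \eqref{eq:cs} and
Cauchy--Schwarz, $S_s\le C\sqrt{sP_s}$, so $\rho_s\ge c\sqrt{P_s/s}$. Step~1 and
\eqref{eq:sandwich} now give
\begin{equation}
g_t\ge c\sqrt{(1+\ln t)/t}\qquad(t\ge n).
\label{eq:floor}
\end{equation}
This holds first at update times, and then between them because the right side
decreases. So the gap dominates the estimation error $\nu_t$.

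For $t\ge n$, let $s$ be the last update time with $s\le t$, and put
\[
\varepsilon_t=g_s+P_s^{-1/3}+\nu_s/g_s .
\]
Then $\varepsilon_t\ge g_t+P_t^{-1/3}+\nu_t/g_t$. By Step~1 and
\eqref{eq:floor}, $\varepsilon_t\le\eta+C(\ln n_0)^{-1/4}$, which we can make
as small as we wish.

By \eqref{eq:moments}, the unconstrained maximizer of the betting objective is
$\lambda^*+O(\nu_t+g_t^3)$, where $\lambda^*=\frac\kappa{2p}g_t\Sigma^{-1}\ee$.
The vector $\lambda^*$ is small and has positive second coordinate, so it lies
in $\mathcal C$. The bet is the projection of the unconstrained maximizer onto
$\mathcal C$ in the norm defined by $\bar A_t$. Projections are nonexpansive,
so $\lambda_{t+1}=\lambda^*+O(g_t\varepsilon_t)$. Write $a=\kappa/2<1$,
$k=\kappa/(2p\sigma^2)$ and $\Delta X_t=X_{t+1}-X_t$. We obtain
\begin{equation}
\Delta S_t=kg_t\bigl(1+O(\varepsilon_t)\bigr),\qquad
\Delta P_t=akg_t^2\bigl(1+O(\varepsilon_t)\bigr).
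\label{eq:incr}
\end{equation}
By the first inequality in \eqref{eq:sandwich},
$\Delta P_t/\Delta S_t\le a\rho_t(1+O(\varepsilon_t))<\rho_t$. Hence $\rho_t$
decreases for $t\ge n$. The second inequality then gives
$g_t=g_s\ge\rho_t(1-O(\varepsilon_t))$, and therefore
\[
g_t=\rho_t\bigl(1+O(\varepsilon_t)\bigr).
\]
Let $T_t=S_t^2/P_t=P_t/\rho_t^2$, so that $1/T_t=O(\varepsilon_t)$. From
\eqref{eq:incr},
\[
\Delta\ln S_t=\frac k{T_t}\bigl(1+O(\varepsilon_t)\bigr),\qquad
\Delta\ln P_t=\frac{ak}{T_t}\bigl(1+O(\varepsilon_t)\bigr).
\]
Since $\beta=(1-a)/(2-a)$, it follows that
\begin{equation}
\Delta T_t=k(2-a)+O(\varepsilon_t),\qquad
\Delta\ln\rho_t=-\bigl(\beta+O(\varepsilon_t)\bigr)\Delta\ln T_t .
\label{eq:rec}
\end{equation}
Fix $\zeta>0$ with $\zeta<\min(\beta,1/2-\beta)$. Now fix $\eta$ and $n_0$ so
that everything above holds, the first error in \eqref{eq:rec} is at most
$k/2$, and the second is at most $\zeta$.

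\paragraph{Step 4: summing the errors.}
Write $\asymp$ for equality up to constant factors. Suppose that
\begin{equation}
\rho_n\asymp1,\qquad T_n\asymp n,
\label{eq:start}
\end{equation}
and let constants depend on those in \eqref{eq:start}. By \eqref{eq:rec}, for
$t\ge n$ we have $T_t\asymp t$ and
\[
c(n/t)^{\beta+\zeta}\le g_t\le C(n/t)^{\beta-\zeta},\qquad
P_t=\rho_t^2T_t\ge c(t/n)^{1-2\beta-2\zeta}.
\]
Since $\beta+\zeta<1/2$, there is an $\omega>0$ such that
$\varepsilon_s\le C(n/s)^\omega\le C'g_s^{2\omega}$ at update times $s\ge n$.
Both $\varepsilon_t$ and $g_t$ are constant between update times, so
\[
\varepsilon_t\le C'g_t^{2\omega}\le C''(n/t)^{2\omega(\beta-\zeta)}
\qquad(t\ge n).
\]
Therefore
$\sum_{t\ge n}\varepsilon_t\Delta\ln T_t\le C\sum_{t\ge n}\varepsilon_t/t=O(1)$.
By \eqref{eq:rec}, $\ln(\rho_tT_t^\beta)$ converges and stays within $O(1)$ of
its value at $n$. Also $T_t/t\to k(2-a)$ and $g_t/\rho_t\to1$. We conclude
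that $t^\beta g_t$ has a limit in $(0,\infty)$, and that
$g_t\asymp(n/t)^\beta$ for $t\ge n$.

\paragraph{Conclusion.}
For (a), almost every path satisfies \eqref{eq:n1}--\eqref{eq:n3} for some
$L$, and on a fixed path \eqref{eq:start} holds with some constants.

For (b), choose $L$ so that \eqref{eq:n1}--\eqref{eq:n3} hold with probability
at least $1-\delta/2$ for every $\ell$. Choose $\alpha_0\le\delta$ so small
that $\ell\ge n_0$. Since $F_t\le t/(4p)<t$, no update occurs before time
$\ell$. Hence $n$ is the first time with $g_n\le\eta$, and
$\ell\le n\le C\ell$ by Step~2. It follows that $P_n\asymp\ell$. Moreover
$\rho_n\ge\ell/n$ and $\rho_n=O(g_n)$. So \eqref{eq:start} holds with constants
independent of $\ell$ and of the path, and $g_t\asymp(\ell/t)^\beta$ for
$t\ge n$. For $\ell\le t<n$ we have $c\le g_n\le g_t\le1$ and $t\asymp\ell$,
which gives the same bound. \qed

\subsection{Proof of Theorem~\ref{thm:test}}

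We use Hardy's inequality and its adjoint \cite{hlp}: for $a_i\ge0$,
\[
\sum_t\Bigl(\frac1t\sum_{i\le t}a_i\Bigr)^2\le4\sum_ia_i^2,\qquad
\sum_i\Bigl(\sum_{t\ge i}\frac{a_t}t\Bigr)^2\le4\sum_ta_t^2 .
\]

(a) With probability at least $1-e^{-\ell}$, the number
$c=e^\ell-\sup_tK_t(\mu)$ is positive. Nonnegative supermartingales are almost
surely bounded. So Lemma~\ref{lem:main}(i) with $\theta=1/2$ gives a finite
random $L$ with $K^j_t(\mu)\le Le^{-U^j_t/4}$ for all $j$ and $t$. Fix such a
path, and let constants depend on it.

If $G_t<\mu$, then by continuity $K_s(\mu-G_t)\ge e^\ell$ for some $s\le t$.
Some account $j$ therefore has $K^j_s(\mu-G_t)-K^j_s(\mu)\ge c$. Since
$u^j_i\le1/B$, Lemma~\ref{lem:main}(ii) gives
\[
CG_t\sum_{i\le s}u^j_i\ \ge\ \ln\Bigl(1+\frac cLe^{U^j_s/4}\Bigr)
\ \ge\ c'(1+U^j_s).
\]
Put $a^j_i=u^j_i/(1+U^j_i)$. As $U^j$ is nondecreasing, for every $t$ we get
\[
\frac1{G_t}\le\frac1\mu+C'\sum_{j=1}^m\sum_{i\le t}a^j_i .
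\]
Now $\sum_i(a_i^j)^2\le\int_0^\infty(1+U)^{-2}dU=1$. Divide by $t$ and apply
Hardy's inequality.

(b) Choose a nonincreasing $\gamma'_t=o(\gamma_t)$ for which
$\sum_t(t\gamma'_t)^{-2}$ still converges. Bet
\[
\lambda_{1,i}=0,\qquad
\lambda_{2,i}=\min\Bigl(\frac12,\ \sum_{t\ge i}\frac1{t^2\gamma'_t}\Bigr).
\]
The adjoint inequality gives $\sum_i\lambda_{2,i}^2<\infty$. The bets decrease
to $0$, so for large $t$
\[
S_t\ge t\lambda_{2,t}\ge\frac t{\gamma'_t}\sum_{s\ge t}\frac1{s^2}
\ge\frac1{\gamma'_t}.
\]
The martingale $\sum_iY_i$ is bounded in $L^2$ and converges almost surely,
and $\sum_iz_i(x)^2$ is bounded uniformly in $x\in[0,\mu]$. Hence
$\ln K_t(\mu-x)\ge F_t(x)\ge xS_t-O(1)$ uniformly in $x$. This gives
$G_t=O(1/S_t)=o(\gamma_t)$. \qed

\subsection{Proof of Theorem~\ref{thm:minimax}}

The function $\Gamma$ is the value of a convex program. The next lemma gives a
primal and a dual solution, and is verified in Appendix~\ref{app:gamma}. For a
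function $d$, write $\bar d(z)=z^{-1}\int_0^zd$.

\begin{lemma}
\label{lem:gamma}
Let $R>1$.
\begin{enumerate}
\item[(i)] For all $s\in[1,R]$,
$J(s):=2s^{-1/2}\int_0^s\phi_R-\int_0^s\phi_R^2\ge1/\Gamma(R)$.
\item[(ii)] There are $Z>0$ and a nondecreasing $d:(0,Z]\to[1,\sqrt R]$ such
that $k=\bar d/d$ satisfies $Z^{-1}\int_0^Z(2k-k^2)=1/\Gamma(R)$.
\end{enumerate}
\end{lemma}

The lower bound rests on a deterministic statement. It allows different
candidates to be rejected at different times, and allows an account to serve
a set of candidates that is not an interval.

\begin{lemma}
\label{lem:det}
Let $y_i\ge0$ and $\Lambda>0$, and put
$\tau(x)=\min\{s:\sum_{i\le s}(2xy_i-y_i^2)\ge\Lambda\}$. Let
$A\subset(0,\infty)$ be a finite union of compact intervals with
$\int_Adx/x\ge\frac12\ln R$, where $R>1$. If $\tau(x)\le M/x^2$ on $A$, then
$M\ge\Lambda\,\Gamma(R)$.
\end{lemma}

\begin{proof}
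Take $d$, $k$ and $Z$ from Lemma~\ref{lem:gamma}(ii). Let $x(z)$ be the least
point of $A$ with $\int_{A\cap(0,x(z)]}dx/x=\ln d(z)$. The function $x$ is
nondecreasing, and $x(z')/x(z)\le d(z')/d(z)$ for $z'\le z$. Hence
$\bar x/x\le k\le1$.

The function $\tau$ is nonincreasing. So $\{z:\tau(x(z))\ge i\}$ is an interval
with endpoints $0$ and some $z_i$, where $z_i=0$ for all large $i$. Integrate
the inequality that defines $\tau(x(z))$ over $z$, and maximize over each
$y_i$:
\[
Z\Lambda\le\sum_i\int_0^{z_i}\bigl(2x(z)y_i-y_i^2\bigr)dz
\le\sum_{i:\,z_i>0}z_i\,\bar x(z_i)^2 .
\]
The function $z\bar x(z)^2$ is absolutely continuous with derivative
$2x\bar x-\bar x^2$. The last sum therefore equals
\[
\int_0^Z\tau(x(z))\,(2x\bar x-\bar x^2)\,dz
\le M\int_0^Z\Bigl(2\frac{\bar x}x-\frac{\bar x^2}{x^2}\Bigr)dz
\le M\int_0^Z(2k-k^2)\,dz .
\]
The right side is $MZ/\Gamma(R)$.
\end{proof}

\paragraph{Part (a).}
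Write $\Gamma=\Gamma(R^{1/m})$ and take $C_1=8\sigma^2C_0^2$. By
Lemma~\ref{lem:main}(i) and Ville's inequality, with probability at least
$1-me^{-\theta^2\ell}$,
\begin{equation}
\ln K^j_t(\mu)\le\theta\ell-\tfrac{1-\theta}2U^j_t
\qquad\text{for all }j,t .
\label{eq:good}
\end{equation}
Work on this event, on which every $G_t$ is positive. Put
$M=2\sigma^2\ell W>0$. We may assume that $W<\Gamma$. Then
$\sqrt{M/n}\le\theta/(2C_0)<\mu$.

Let $x\in I=[\sqrt{M/(Rn)},\sqrt{M/n}]$ and $t=\lceil M/x^2\rceil$. Then
$n\le t\le\lceil Rn\rceil$, so $G_t\le\sqrt{M/t}\le x$. Hence
$K^j_s(\mu-G_t)\ge e^\ell$ for some $j$ and some $s\le t$. By
Lemma~\ref{lem:main}(ii), \eqref{eq:good} and $C_0x\le\theta/2$,
\[
(1-\theta)\ell\le\sum_{i\le s}
\Bigl(\frac{xu^j_i}\sigma-\frac{1-2\theta}2(u^j_i)^2\Bigr).
\]
Put $y^j_i=(1-2\theta)\sigma u^j_i$ and $\Lambda=2\sigma^2\ell(1-2\theta)^2$,
and let $\tau_j$ be the corresponding function in Lemma~\ref{lem:det}.
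Multiplying the last display by $2(1-2\theta)\sigma^2$ shows that
\[
\tau_j(x)\le t\le M'/x^2,\qquad M'=(1+1/n)M .
\]
So the sets $A_j=\{x\in I:\tau_j(x)\le M'/x^2\}$ cover $I$. Each is a finite
union of compact intervals, namely the union over $s$ of
\[
\Bigl\{x\in I:\ sx^2\le M',\ \
\sum_{i\le s}\bigl(2xy^j_i-(y^j_i)^2\bigr)\ge\Lambda\Bigr\}.
\]
Since $\int_Idx/x=\frac12\ln R$, some $j$ has
$\int_{A_j}dx/x\ge\frac12\ln R^{1/m}$. Lemma~\ref{lem:det} gives
$M'\ge\Lambda\Gamma$, which is the claim.

\paragraph{Part (b).}
By (a), only the upper bound remains. For a bet $\lambda_i\in\mathcal C$, let
$-c_i$ be the minimum of $\lambda_i^\top(w-1,wr-v)^\top$ over
$(w,r,v)\in\{0,w_{\max}\}\times\{0,1\}^2$. Then $0\le c_i\le1/2$ and
$c_i=O(\|\lambda_i\|)$. Differentiation shows that
$\ln(1+z)\ge z-z^2/(2(1-c_i))$ for $z\ge-c_i$. So each account satisfies
\[
\ln K^j_t(\mu-x)\ge\tilde F^j_t(x):=
\sum_{i\le t}\Bigl(z_i(x)-\frac{z_i(x)^2}{2(1-c_i)}\Bigr).
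\]
As in MOPE, this is a quadratic in $v=\mu-x$ whose coefficients can be updated
in constant time. We report the largest $v\in[0,1]$ at which one of these
quadratics has ever reached $\ell+\ln m$, or $0$ if there is none.

Write $\Gamma=\Gamma(R')$ and $\phi=\phi_{R'}$, and fix $\epsilon>0$. Every
integer $t\in[n,\lceil Rn\rceil]$ equals $sn_j$ for some $j$ and some
$s\in[1,R'+1/n]$. Put $x=(1+\epsilon)\sigma\sqrt{2\ell\Gamma/t}$, which tends
to $0$. All estimates below concern account $j$ and are uniform in $t$.

By the strong law, $\sup_{i>\sqrt n}\|\hat\Sigma_{i-1}-\Sigma\|\to0$. So, with
probability tending to $1$, the vectors \eqref{eq:schedule} with $i>\sqrt n$
have norm $O(\sqrt{\ell/n})=o(1)$ and positive second coordinate, and none of
them is replaced by $0$. The function $\phi$ is bounded and piecewise
continuous, so Riemann sums give
\[
x\sum_{i\le t}\lambda_{2,i}
=2(1+\epsilon)\ell\Gamma s^{-1/2}\int_0^s\phi+o_P(\ell),\qquad
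\frac12\sum_{i\le t}q_i^2=\ell\Gamma\int_0^s\phi^2+o_P(\ell).
\]
By Lemma~\ref{lem:mart}, $\sum_{i\le t}Y_i$ and $\sum_{i\le t}(Y_i^2-q_i^2)$
are $O_P(\ell^{2/3})$. Since $x\to0$ and $\max_ic_i\to0$ in probability,
Lemma~\ref{lem:gamma}(i) and the continuity of $J$ yield
\[
\tilde F^j_t(x)\ge(1+\epsilon)\ell\,\Gamma J(s)-o_P(\ell)
\ge(1+\epsilon)\ell-o_P(\ell).
\]
With probability tending to $1$, this exceeds $\ell+\ln m$ for every $t$ in
the range. Then the reported endpoint is at least $\mu-x$ and $G_t\le x$, so
$W\le(1+\epsilon)^2\Gamma$. \qed

\section{Details of the Optimal Schedule}
\label{app:gamma}

\subsection{Proof of Lemma~\ref{lem:gamma}(i)}

If $\phi_R=y$ on $(0,1]$, then $J(1)=1-(1-y)^2$. In both cases of the
definition this equals $1/\Gamma(R)$.

Suppose that $R>4$ and $1\le s\le R/4$, and write
$\kappa=\kappa(s)=\mathcal R^{-1}(R/s)$. Differentiating
$\ln\mathcal R(\kappa)=\ln(R/s)$ gives $s\kappa'=\kappa^2/(4(1-\kappa))$. It
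follows that
\[
\int_0^s\phi_R=\sqrt s\,(2\kappa-\kappa^2),
\]
because the two sides agree at $s=1$ and both have derivative
$\kappa/\sqrt s$. Hence $sJ'(s)=-(2\kappa-\kappa^2)+2\kappa-\kappa^2=0$, and
$J$ is constant on $[1,R/4]$.

It remains to treat $s\in[s_1,R]$, where $s_1=\max(1,R/4)$. Put
$c=\sqrt{s_1/R}\ge1/2$. In both cases
$\int_0^{s_1}\phi_R=\sqrt{s_1}\,(1+c)/2$, and $\phi_R=c/\sqrt{s_1}$ after $s_1$.
With $u=\sqrt{s/s_1}\in[1,1/c]$,
\begin{align*}
J(s)-J(s_1)&=\frac{1+c+2c(u^2-1)}u-(1+c)-c^2(u^2-1)\\
&=\frac{(u-1)(1-cu)(c+cu-1)}u\ \ge\ 0 .
\end{align*}
This proves (i). \qed

\subsection{Proof of Lemma~\ref{lem:gamma}(ii)}

Since $2k-k^2=1-(1-k)^2$, we compute the mean of $(1-k)^2$. Note that
$z(1-k(z))$ is constant on every interval on which $d$ is constant.

For $R\le4$, take $Z=2$, with $d=1$ on $(0,1]$ and $d=\sqrt R$ on $(1,2]$.
Then $1-k$ is $0$ on the first interval and $(1-R^{-1/2})/z$ on the second.
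The mean of $(1-k)^2$ is $\frac14(1-R^{-1/2})^2$, as required.

For $R>4$, again take $d=1$ on $(0,1]$. Continue along the curve
\[
z=\frac1{8\kappa^2(1-\kappa)},\qquad
d=\sqrt{\mathcal R(\kappa)}=8\kappa^2e^{2/\kappa-4},
\]
as $\kappa$ decreases from $1/2$ to $\kappa_0$. Along it, $z$ increases from
$1$ to $z_0=1/(8\kappa_0^2(1-\kappa_0))$, $d$ increases from $2$ to $\sqrt R$,
and
\[
\frac{dz}{d\kappa}=\frac{3\kappa-2}{8\kappa^3(1-\kappa)^2}.
\]
Finally, put $Z=z_0/(1-\kappa_0)$ and $d=\sqrt R$ on $[z_0,Z]$.

On the curve we have $\int_0^zd=\kappa e^{2/\kappa-4}/(1-\kappa)$. Indeed, both
sides equal $1$ at $\kappa=1/2$, and both have $\kappa$-derivative
$(3\kappa-2)e^{2/\kappa-4}/(\kappa(1-\kappa)^2)$. Dividing by $zd$ gives
$k=\kappa$. Therefore
\[
\int_1^{z_0}(1-k)^2dz=\int_{\kappa_0}^{1/2}\frac{2-3\kappa}{8\kappa^3}\,d\kappa
=\frac{(1-\kappa_0)(1-2\kappa_0)}{8\kappa_0^2}.
\]
On $[z_0,Z]$ we have $1-k=(1-\kappa_0)z_0/z$, so
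\[
\int_{z_0}^Z(1-k)^2dz=(1-\kappa_0)^2z_0\kappa_0
=\frac{(1-\kappa_0)\kappa_0}{8\kappa_0^2}.
\]
The two integrals add up to
$(1-\kappa_0)^2/(8\kappa_0^2)=Z(1-\kappa_0)^4$, as required. \qed

\end{document}
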